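# On the optimality of the wrapped normal kernel among its scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The circular density estimators based on the wrapped normal and von Mises kernels have the same mean integrated squared error (MISE) to first order. We ask which of them is better. Both kernels, like the wrapped Cauchy kernel, are scale mixtures of wrapped normal densities, and we minimise the exact MISE over all such mixtures. For a non-uniform density $f$ with three square integrable derivatives, the unique minimiser is a single wrapped normal density whenever the sample size satisfies $n\ge 6\|f'''\|_2^5/\|f''\|_2^7$. With two square integrable derivatives the same holds for all large $n$, and the von Mises estimator needs of the order of $n^{3/5}$ additional observations to reach the same MISE. When the squared Fourier coefficients of $f$ have tail sums asymptotic to $cN^{-2\beta}$, $0<\beta<2$, there are two sharp thresholds. For large $n$, the wrapped normal kernel is the best mixture if $\beta>(1+\sqrt2)/2$, and it beats the von Mises kernel if $\beta>\beta_0\approx0.962$. Each conclusion fails below its threshold.

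KEYWORDS: Circular data; Density estimation; Exact mean integrated squared error; Optimal kernel; Deficiency.

AMS 2020 SUBJECT CLASSIFICATIONS: 62H11, 62G07, 62G20

## 1 Introduction

Let $X_1,\dots,X_n$ be independent angles with a common unknown density $f$. A symmetric circular density $\delta$, used as a kernel, gives the estimator

$$\hat f(\theta;\delta)=\frac1n\sum_{i=1}^n\delta(\theta-X_i).$$

The usual choice is the von Mises kernel

$$m_\kappa(y)=\frac{\exp(\kappa\cos y)}{2\pi I_0(\kappa)},\quad \kappa\ge0,$$

where $I_k$ is the modified Bessel function of order $k$ (see Hall, Watson, and Cabrera, 1987; Taylor, 2008; Oliveira, Crujeiras, and Rodríguez-Casal, 2012). Its closest competitor is the wrapped normal kernel with bandwidth $h$,

$$w_t(y)=\frac1{2\pi}\Big(1+2\sum_{k=1}^\infty e^{-tk^2}\cos(ky)\Big),\quad t=h^2/4.$$

These two distributions have long been known to be close (Stephens, 1963; Kent, 1978).

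Tenreiro (2026) compares three ways of turning a kernel $K$ on the line into a circular estimator: the wrapped, the standard and the Parzen-Rosenblatt type constructions. For the normal kernel the first two give $w_t$ and $m_\kappa$, and he proves that all three estimators have asymptotically equivalent MISE when $f''$ is square integrable (see also Ameijeiras-Alonso, 2024, Section 5.1). In his simulations these three estimators behave alike, and all do better than their counterparts based on the Cauchy kernel. This leaves open whether one of $w_t$ and $m_\kappa$ is actually better than the other, and whether such a ranking can be proved for a given sample size.

Our starting point is a theorem of Hartman and Watson (1974), by which $m_\kappa$ is a mixture of the densities $w_t$. It follows that the wrapped and the standard estimators, for both the normal and the Cauchy kernel, belong to a single convex class. We may therefore ask which member of this class has the smallest exact MISE.

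The classical optimality results for kernels do not answer this question. Without constraints, the kernel minimising the exact MISE has a shape that depends on $f$ and $n$ (Watson and Leadbetter, 1963). The optimality of the kernel of Epanechnikov (1969) is a first-order property, and first-order arguments cannot separate $m_\kappa$ from $w_t$. Admissibility (Cline, 1988) concerns domination at all densities simultaneously. We show that, in the class of mixtures, the exact minimiser is a wrapped normal density for every smooth non-uniform $f$ once $n$ exceeds an explicit bound depending on $f$. We are not aware of an earlier result of this kind, or of a second-order comparison of the two estimators.

Section 2 describes the class and gives a criterion for optimality. Section 3 contains the finite-sample results, and Section 4 examines how much smoothness is needed. In Section 5 we compute the deficiency of the von Mises estimator and treat data-dependent bandwidths. Conclusions are drawn in Section 6, and the proofs are given in Section 7.

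## 2 An optimality criterion for mixtures of wrapped normal kernels

Throughout, $f$ is square integrable and is not the uniform density. Sums over $k$ run over $k\ge1$. We write $\phi_f(k)=\int_0^{2\pi}e^{\mathrm iky}f(y)dy$, and

$$a_k=|\phi_f(k)|^2,\qquad \theta_p(f)=\frac1\pi\sum_k k^{2p}a_k .$$

For a positive integer $p$, $\theta_p(f)$ is finite exactly when the periodic function $f$ has a square integrable weak derivative of order $p$, and then $\theta_p(f)=\|f^{(p)}\|_2^2$. By Parseval's identity, if $u_k=\phi_\delta(k)$, the MISE of $\hat f(\cdot;\delta)$ is

$$M_n(\delta)=\frac1\pi\sum_k\big\{n^{-1}(1-a_k)u_k^2+a_k(1-u_k)^2\big\}.\tag{1}$$

Let $w_\infty$ be the uniform density. We denote by $\mathcal M$ the class of kernels

$$\delta=\int w_s\,P(ds),\qquad P\text{ a probability measure on }(0,\infty].$$

Hartman and Watson (1974) proved that, for each $\kappa>0$, there is a probability measure $P$ on $(0,\infty)$ such that $I_k(\kappa)/I_0(\kappa)=\int e^{-sk^2}P(ds)$ for all $k\ge0$. Thus $m_\kappa\in\mathcal M$. It is not itself a wrapped normal density, because $I_k(\kappa)\ge(\kappa/2)^k/k!$.

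More generally, let $K(u)=\int e^{-ru^2}Q(dr)$ be a bounded integrable kernel on the line, with $Q$ a positive measure. The Cauchy, Student, Laplace and logistic kernels are of this form (Andrews and Mallows, 1974). For every bandwidth $h$, the wrapped version of $K$ belongs to $\mathcal M$. So does its standard version, which is proportional to $K(2\sin(y/2)/h)$ and is therefore a mixture of von Mises densities.

We say that *the wrapped normal kernel is optimal for $(f,n)$* if some $w_t$, $0<t<\infty$, minimises $M_n$ over $\mathcal M$. The competing kernels may depend on $f$ and $n$ in any way. For $0<t<\infty$ put

$$r_k=n^{-1}(1-a_k)e^{-tk^2}-a_k\big(1-e^{-tk^2}\big),\qquad G_t(s)=\sum_k r_ke^{-sk^2},\quad s\in[0,\infty].$$

The next result is the directional derivative criterion familiar from mixture likelihoods (Lindsay, 1983), applied to (1).

**Theorem 1.** *The kernel $w_t$ minimises $M_n$ over $\mathcal M$ if and only if $G_t(s)\ge G_t(t)$ for all $s\ge0$. In that case*

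$$M_n(\delta)\ge M_n(w_t)+n^{-1}\|\delta-w_t\|_2^2\quad\text{for all }\delta\in\mathcal M .$$

Hence, when the wrapped normal kernel is optimal, its smallest MISE is strictly below that of every other kernel in $\mathcal M$, whatever bandwidth the latter uses.

## 3 Optimality for finite samples

**Theorem 2.** *The wrapped normal kernel is optimal for $(f,n)$ in each of the following cases:*

*(a) the sequence $|\phi_f(k)|^{1/k^2}$, $k\ge1$, is nonincreasing, and $n\ge1$ is arbitrary;*

*(b) $\theta_3(f)<\infty$ and*

$$n\ge 6\,\theta_3(f)^{5/2}\,\theta_2(f)^{-7/2}.\tag{2}$$

Part (a) covers the wrapped normal and cardioid densities, and its hypothesis is preserved by convolution. Part (b) places no restriction on the shape of $f$. We do not claim that the constant 6 is the best possible, but the bound is of a realistic size. For the von Mises density with concentration 1, which is model M2 of Oliveira et al. (2012), the right-hand side of (2) is about 648.

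No bound on $n$ can serve for all smooth densities. Each term of (1) is minimised at $u_k=na_k/\{1+(n-1)a_k\}$. Given $n$, put $v_k=I_k(\kappa)/I_0(\kappa)$ and $a_k=v_k/\{n-(n-1)v_k\}$. Since $a_k\le v_k\le(\kappa/2)^k/k!$, the function $(2\pi)^{-1}(1+2\sum_k\sqrt{a_k}\cos k\theta)$ is a positive analytic density for small $\kappa>0$. For this density and this $n$, the von Mises kernel $m_\kappa$ is the best of all kernels.

## 4 The role of the smoothness of $f$

We say that $f$ *has index 2* if $\theta_2(f)<\infty$. For $0<\beta<2$, we say that $f$ *has index $\beta$* if, for some $c>0$,

$$\sum_{k>N}a_k\sim cN^{-2\beta},\quad N\to\infty.\tag{3}$$

Integration by parts gives two familiar examples. A piecewise $C^2$ density with jumps of sizes $\lambda_1,\dots,\lambda_p\neq0$ has index $1/2$, with $c=\sum_l\lambda_l^2$. A continuous, piecewise $C^3$ density with at least one corner has index $3/2$. Every $\beta\in(0,2)$ occurs, since the convex sequence $(1+k)^{-\beta-1/2}$, $k\ge0$, is the sequence of Fourier coefficients of a symmetric density.

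**Theorem 3.** *Let $\beta_1=(1+\sqrt2)/2$.*

*(a) If $f$ has index $\beta\in(\beta_1,2]$, the wrapped normal kernel is optimal for $(f,n)$ for all large $n$.*

*(b) If $f$ has index $\beta\in(0,\beta_1)$, then*

$$\limsup_{n\to\infty}\ \frac{\inf_{\delta\in\mathcal M}M_n(\delta)}{\inf_{t>0}M_n(w_t)}<1 .$$

*(c) There is a density $f$, with $\theta_p(f)<\infty$ for every real $p<2$, for which the wrapped normal kernel fails to be optimal for infinitely many $n$.*

So optimality survives corners but not jumps. The latter fact agrees with the finding of van Eeden (1985) that, on the line, the Laplace kernel is asymptotically optimal for densities with jumps. Part (c) shows that, without a regularity condition such as (3), two derivatives cannot be replaced by any lower Sobolev order.

The value $\beta_1$ has a simple origin. At the best bandwidth, the ratio of integrated squared bias to integrated variance tends to $1/(2\beta)$. Adding a very narrow component to the kernel is profitable when this limit exceeds $\sqrt2-1$.

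## 5 The von Mises kernel case

Write $M_{\rm WN}(n)=\inf_tM_n(w_t)$ and $M_{\rm vM}(n)=\inf_\kappa M_n(m_\kappa)$, using (1) to define both for real $n>0$. Following Hodges and Lehmann (1970), the *deficiency* of the von Mises estimator is the number $d_n$ such that

$$M_{\rm vM}(n+d_n)=M_{\rm WN}(n).$$

It is positive when the wrapped normal estimator is the better one. For $0<\beta\le2$ define

$$D(\beta)=1-\frac{2(\beta-1)(4-2^\beta)}{3(2^\beta-2)},$$

with $D(1)=1-2/(3\log2)$ by continuity. On $(0,2)$ both $(\beta-1)/(2^\beta-2)$ and $4-2^\beta$ are positive and decreasing. Hence $D$ increases strictly from $D(0+)=-1$ to $D(2)=1$. Its unique zero is $\beta_0\approx0.962$.

**Theorem 4.** *Let $f$ have index $\beta\in(0,2]$, and let $h_n$ be a MISE-optimal bandwidth for the wrapped normal estimator. Then $d_n$ is well defined for large $n$, $h_n$ is of exact order $n^{-1/(2\beta+1)}$, and*

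$$d_n=\frac{nh_n^2}{32}\,\{D(\beta)+o(1)\}.$$

*Thus, for large $n$, $M_{\rm WN}(n)<M_{\rm vM}(n)$ if $\beta>\beta_0$, and $M_{\rm WN}(n)>M_{\rm vM}(n)$ if $\beta<\beta_0$. When $\theta_2(f)<\infty$,*

$$d_n\sim\frac1{32}\Big(\frac8\pi\Big)^{1/5}\theta_2(f)^{-2/5}\,n^{3/5}.\tag{4}$$

For the densities with corners described in Section 4, $d_n$ tends to infinity at the rate $n^{1/2}$. For those with jumps the von Mises estimator is better, but only by a bounded number of observations:

$$d_n\to-\frac{2+\sqrt2}{96\sum_l\lambda_l^2}.\tag{5}$$

At moderate sample sizes the deficiency is small. For model M2, the right-hand side of (4) is about 1.3 at $n=100$ and 4.7 at $n=800$, which is consistent with the similar performance reported by Tenreiro (2026).

The advantage is nevertheless present in most large samples, and it does not require a well-tuned bandwidth. Let $\mathrm{ISE}(\delta)=\|\hat f(\cdot;\delta)-f\|_2^2$.

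**Theorem 5.** *Assume that $\theta_2(f)<\infty$. Let $\hat h$ be any data-dependent bandwidth such that $n^{1/5}\hat h$ and its reciprocal are bounded in probability. Put $\hat t=\hat h^2/4$ and $\hat\kappa=2\hat h^{-2}+1/2$. Then*

$$\mathrm{ISE}(m_{\hat\kappa})-\mathrm{ISE}(w_{\hat t})=\frac{\hat h}{32\sqrt{2\pi}\,n}\,\{1+o_P(1)\}.$$

For such densities, any von Mises estimator whose concentration $\hat\kappa$ has exact order $n^{2/5}$ is therefore improved, with probability tending to one, by the wrapped normal estimator with bandwidth $2/\sqrt{2\hat\kappa-1}$.

## 6 Conclusions

For non-uniform densities with two square integrable derivatives, the first-order tie between the von Mises and wrapped normal estimators is broken in favour of the latter. For large $n$ the wrapped normal kernel is in fact the exact MISE minimiser among all its scale mixtures, and a third derivative gives an explicit sufficient sample size. Under (3), the first property changes at $\beta_0$ and the second at $\beta_1$. Our results do not decide the two boundary cases.

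The optimality is relative to $\mathcal M$. This class contains neither the Epanechnikov kernel nor signed kernels such as the wrapped flat-top kernels of Tsuruta (2026), and these are asymptotically better for smooth densities.

## 7 Proofs

We use the notation

$$x_k=tk^2,\quad g_k=e^{-x_k},\quad c_t=\sqrt{\pi/(8t)},\quad B(t)=\sum_ka_k(1-g_k)^2,$$

and $C$ denotes a constant that may change from line to line. Differentiating (1) gives

$$\frac{\pi t}2\,\frac{d}{dt}M_n(w_t)=-\sum_kr_kx_kg_k=\sum_ka_kx_kg_k(1-g_k)-\frac1n\sum_k(1-a_k)x_kg_k^2.\tag{6}$$

We call $t$ *stationary* if (6) vanishes, that is, if $G_t'(t)=0$. Note that $M_n(w_t)\to\infty$ as $t\to0$. For $s=(1-\gamma)t$ with $\gamma\le1$,

$$G_t(s)-G_t(t)=\sum_kr_kx_kg_k\,\chi_\gamma(x_k),\qquad \chi_\gamma(x)=\frac{e^{\gamma x}-1}x=\int_0^\gamma e^{yx}dy.\tag{7}$$

The function $\chi_\gamma$ is nondecreasing for either sign of $\gamma$.

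**Proof of Theorem 1:** Let $\delta\in\mathcal M$ have mixing measure $P$ and coefficients $u_k$. Expanding (1) about $(g_k)$ and using $\sum_k|r_k|<\infty$, we get

$$\pi\{M_n(\delta)-M_n(w_t)\}=2\int\{G_t(s)-G_t(t)\}P(ds)+\sum_k\Big(\frac{1-a_k}n+a_k\Big)(u_k-g_k)^2.\tag{8}$$

The function $G_t$ is continuous on $[0,\infty]$, and the weights in the last sum are at least $1/n$. This proves sufficiency and the stated inequality.

Conversely, suppose that $G_t(s)<G_t(t)$ for some $s$, which by continuity we may take in $(0,\infty)$. For $\delta=(1-\epsilon)w_t+\epsilon w_s$, the right-hand side of (8) is $2\epsilon\{G_t(s)-G_t(t)\}+O(\epsilon^2)$. This is negative for small $\epsilon>0$. ∎

The following two lemmas reduce the criterion to a single inequality.

**Lemma 1.** *For $0<t\le1/4$ we have $\sum_kg_k^2\le4\sum_kx_kg_k^2\le c_t$.*

*Proof.* Put $y_j=\pi^2j^2/(2t)$. Poisson's summation formula and its derivative in $t$ give

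$$\sum_kg_k^2=c_t\Big(1+2\sum_{j\ge1}e^{-y_j}\Big)-\frac12,\qquad 4\sum_kx_kg_k^2=c_t\Big(1+2\sum_{j\ge1}(1-2y_j)e^{-y_j}\Big).$$

As $y_j>19j^2$, the second inequality follows. Since $c_t=\sqrt{y_1/(4\pi)}$, we also have $4c_t\sum_jy_je^{-y_j}\le2\sum_jy_j^{3/2}e^{-y_j}<1/2$, which gives the first. ∎

**Lemma 2.** *Let $n\ge9$, let $t\le1/4$ be stationary, and suppose that*

$$\sum_ka_k\min(x_k^3,2)\le\frac3{14}\sum_ka_kx_kg_k(1-g_k).\tag{9}$$

*Then $w_t$ minimises $M_n$ over $\mathcal M$.*

*Proof.* Put $\mu=3/14$. By stationarity, the two terms on the right of (6) have a common value $S>0$. Let $Y$ and $Z$ be random variables with

$$\mathrm P(Y=x_k)=\frac{(1-a_k)x_kg_k^2}{nS},\qquad \mathrm P(Z=x_k)=\frac{a_kx_kg_k(1-g_k)}S.$$

By (7) and Theorem 1, it suffices to show that $\mathrm E\chi_\gamma(Y)\ge\mathrm E\chi_\gamma(Z)$ for all $\gamma\le1$.

Let $\rho(x)=2(e^x-1-x)/x$, so that $\rho(x)\ge x$. We have

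$$xe^{-x}(1-e^{-x})\rho(x)=2(1-e^{-x})\{1-(1+x)e^{-x}\}\le\min(x^3,2).$$

Hence (9) gives

$$\mathrm EZ\le\mathrm E\rho(Z)\le\mu.\tag{10}$$

Next, the inequalities $x-\mu\le x^2/(4\mu)$ and $xe^{-x}\le1-e^{-x}$ give

$$\sum_ka_k(x_k-\mu)g_k^2\le\frac S{4\mu}\le\frac1{4\mu n}\sum_kx_kg_k^2.$$

Together with Lemma 1, this yields

$$\sum_k(1-a_k)(x_k-\mu)g_k^2\ge\Big(1-4\mu-\frac1{4\mu n}\Big)\sum_kx_kg_k^2=\Big(\frac17-\frac7{6n}\Big)\sum_kx_kg_k^2\ge0.$$

The left-hand side equals $nS\,\mathrm E(1-\mu/Y)$. Therefore, using Jensen's inequality for the second bound,

$$\mathrm E(1/Y)\le1/\mu,\qquad \mathrm EY\ge\mu.\tag{11}$$

If $0\le\gamma\le1$, the power series of $\chi_\gamma$ shows that $\gamma+\gamma^2x/2\le\chi_\gamma(x)\le\gamma+\gamma^2\rho(x)/2$. By (10) and (11),

$$\mathrm E\chi_\gamma(Y)\ge\gamma+\gamma^2\mu/2\ge\mathrm E\chi_\gamma(Z).$$

If $\gamma<0$, then $\chi_\gamma$ is concave and increasing, while $z\mapsto\chi_\gamma(1/z)=z(e^{\gamma/z}-1)$ is convex and decreasing on $(0,\infty)$. Jensen's inequality, applied to $1/Y$ and to $Z$, now gives

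$$\mathrm E\chi_\gamma(Y)\ge\chi_\gamma(\mu)\ge\mathrm E\chi_\gamma(Z).\qquad∎$$

**Proof of Theorem 2:** (a) Since $f$ is not uniform, the hypothesis forces $a_1>0$. As $t\to\infty$,

$$\pi\{M_n(w_t)-M_n(w_\infty)\}=-2a_1e^{-t}+O(e^{-2t}).$$

So $M_n(w_t)$ attains its minimum at a stationary point $t\in(0,\infty)$.

We have $nr_k/g_k=1-a_k\{1+n(e^{x_k}-1)\}$. The function $x\mapsto\log\{1+n(e^x-1)\}$ is concave on $[0,\infty)$ and vanishes at zero. Hence $\{1+n(e^{x_k}-1)\}^{1/k^2}$ is nonincreasing in $k$, and so is its product with $a_k^{1/k^2}$. Thus $r_k\ge0$ implies $r_{k+1}\ge0$.

By stationarity there is a first index $k_0$ with $r_{k_0}\ge0$. From (7) and stationarity,

$$G_t(s)-G_t(t)=\sum_kr_kx_kg_k\{\chi_\gamma(x_k)-\chi_\gamma(x_{k_0})\}.$$

Every term is nonnegative, so Theorem 1 applies.

(b) Write $\theta_p=\theta_p(f)$, $\omega=\theta_3/\theta_2\ge1$ and $t_0=1/(6\omega)$. Then (2) reads $n\ge6\omega^{5/2}/\theta_2$. Since $a_k\le1$ and $z^2(1-z)\le4/27$ for $z\ge0$,

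$$\frac{\pi\theta_2}2=\sum_ka_kk^4\Big(1-\frac{k^2}{2\omega}\Big)\le\frac4{27}(2\omega)^{5/2},$$

because at most $\sqrt{2\omega}$ terms are positive. Thus $\omega^{5/2}/\theta_2>1.8$, and (2) implies $n\ge9$.

Let $t\le t_0$. We use $1-e^{-x}\ge xe^{-x/2}$, Jensen's inequality with weights $k^4a_k/(\pi\theta_2)$, and $e^{1/4}<9/7$, to get

$$\sum_ka_kx_kg_k(1-g_k)\ge\sum_ka_kx_k^2e^{-3x_k/2}\ge\pi\theta_2t^2e^{-3t\omega/2}\ge\tfrac79\pi\theta_2t^2.\tag{12}$$

By Lemma 1, the derivative (6) is therefore positive at $t_0$ if $\frac79\pi\theta_2t_0^2>c_{t_0}/(4n)$, that is, if

$$n>\frac97\cdot\frac{6^{5/2}}{8\sqrt{2\pi}}\cdot\frac{\omega^{5/2}}{\theta_2}.$$

The numerical factor is less than $5.7$, so this follows from (2). As $M_n(w_t)\to\infty$ when $t\to0$, there is a stationary point $t\in(0,t_0)$. At this point

$$\sum_ka_kx_k^3=\pi\theta_2t^2\cdot t\omega\le\tfrac16\pi\theta_2t^2=\tfrac3{14}\cdot\tfrac79\pi\theta_2t^2 .$$

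By (12), condition (9) holds, and Lemma 2 completes the proof. ∎

We now collect the limits needed for the remaining theorems. By Riemann sums and $\sum_ka_k<\infty$, for $z>0$ and $i=0,1,2$,

$$\sum_k(1-a_k)x_k^ie^{-zx_k}\sim\tfrac12\Gamma(i+\tfrac12)\,z^{-i-1/2}\,t^{-1/2},\quad t\to0.\tag{13}$$

In particular, $\sum_k(1-a_k)g_k^2\sim c_t$ and $\sum_k(1-a_k)x_k^2g_k^2\sim3c_t/16$.

Let $\psi$ be bounded and continuous on $(0,\infty)$, and suppose that $\ell=\lim_{x\to0}\psi(x)/x^2$ exists and is finite. If $f$ has index $\beta$, then

$$\lim_{t\to0}t^{-\beta}\sum_ka_k\psi(x_k)=\begin{cases}c\beta\int_0^\infty\psi(x)x^{-\beta-1}dx,&\beta<2,\\ \pi\theta_2(f)\,\ell,&\beta=2.\end{cases}\tag{14}$$

For $\beta=2$ this is dominated convergence. For $\beta<2$, consider the measure with mass $t^{-\beta}a_k$ at $x_k$. By (3), its mass on $(x,\infty)$ tends to $cx^{-\beta}$, and is at most $Cx^{-\beta}$ for all $x$ and $t$. It therefore converges weakly on each $(\epsilon,\infty)$, while $(0,\epsilon]$ contributes $O(\epsilon^{2-\beta})$ to the sum, uniformly in $t$.

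For $\beta<2$ put $J(z)=\int_z^{z+1}y^{\beta-2}dy$. Direct integration gives $\int_0^1J=2J(1)/\beta$. From the identity $(1-e^{-x})(e^{-x}-e^{-zx})=x^2\int_1^z\int_y^{y+1}e^{-rx}dr\,dy$ we obtain

$$\int_0^\infty(1-e^{-x})(e^{-x}-e^{-zx})x^{-\beta-1}dx=\Gamma(2-\beta)\int_1^zJ(y)dy,\quad z\ge0.\tag{15}$$

By (14), and (15) with $z=0$, we have $B(t)\sim bt^\beta$, where

$$b=2c\,\Gamma(2-\beta)J(1)\ \text{ if }\beta<2,\qquad b=\pi\theta_2(f)\ \text{ if }\beta=2.$$

Define $\tau_n$ and $V_n$ by

$$V_n=c_{\tau_n}/n=2\beta b\,\tau_n^\beta.\tag{16}$$

Then $\tau_n$ is a constant multiple of $n^{-2/(2\beta+1)}$. As $t\to0$, uniformly in $n$,

$$\pi M_n(w_t)\sim\frac{c_t}n+bt^\beta=V_n\Big\{(t/\tau_n)^{-1/2}+\frac{(t/\tau_n)^\beta}{2\beta}\Big\}.\tag{17}$$

The expression in braces has its unique minimum at $t/\tau_n=1$, and tends to infinity as this ratio tends to $0$ or $\infty$. Moreover, $B$ is positive and increasing. Hence, for large $n$, $M_n(w_t)$ has a minimiser $t_n\in(0,\infty)$, and every such sequence satisfies $t_n\sim\tau_n$.

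**Lemma 3.** *Let $f$ have index $\beta$, let $t\sim\tau_n$, and put $H_n(z)=\{G_t(zt)-G_t(t)\}/V_n$. Then*

$$H_n''(1)=V_n^{-1}\sum_kr_kx_k^2g_k\to\tfrac3{16}D(\beta).\tag{18}$$

*If $\beta<2$, then also $H_n\to H$ uniformly on compact subsets of $[0,\infty)$, and $H_n''\to H''$ uniformly on $[1/2,2]$, where*

$$H(z)=\Big\{\sqrt{\frac2{1+z}}-1\Big\}+\frac1{4J(1)}\int_1^zJ(y)dy.$$

*Proof.* Write $H_n=H_{n,1}+H_{n,2}$, with

$$H_{n,1}(z)=\frac1{nV_n}\sum_k(1-a_k)g_k(e^{-zx_k}-g_k),\qquad H_{n,2}(z)=\frac1{V_n}\sum_ka_k(1-g_k)(g_k-e^{-zx_k}).$$

Let $\beta<2$. By (13)–(16), these functions converge pointwise to the two terms of $H$, and for $z>0$ so do their second derivatives. All four functions are monotone in $z$ and have continuous limits, so the convergence is locally uniform. Since $J'(1)=2^{\beta-2}-1$,

$$H''(1)=\frac3{16}+\frac{J'(1)}{4J(1)}=\frac3{16}D(\beta).$$

If $\beta=2$, then $H_{n,1}''(1)\to3/16$ by (13), and $H_{n,2}''(1)\to0$ by (14) with $\ell=0$. ∎

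**Proof of Theorem 3:** In (a) and (b) we take $t=t_n$, which is stationary.

(a) If $\beta=2$, then by (14) the left-hand side of (9) is $o(t^2)$, whereas the sum on the right is asymptotic to $\pi\theta_2(f)t^2$. So Lemma 2 applies for large $n$.

For $\beta<2$ we have $H(1)=0$,

$$H(0)=\sqrt2-1-\frac1{2\beta},\qquad H'(z)=\frac{q(z)-q(1)}{4J(1)(1+z)^{3/2}},\tag{19}$$

where $q(z)=(1+z)^{3/2}J(z)$. In particular, $H(0)$ has the sign of $\beta-\beta_1$. Expanding $J(z)=\int_0^1(1+z-y)^{\beta-2}dy$ by the binomial series gives

$$q(z)=\sum_{i\ge0}b_i(1+z)^{\beta-1/2-i},\quad z>0,$$

with all $b_i>0$. Hence $q$ is a strictly convex function of $\log(1+z)$.

Now let $\beta_1<\beta<2$. If $q'(1)\le0$, convexity would give $H'>0$ on $(0,1)$, contradicting $H(0)>0=H(1)$. So $q'(1)>0$. It follows that $H''(1)>0$, that $H$ increases strictly on $[1,\infty)$, and that on $[0,1]$ it either decreases strictly, or first increases and then decreases strictly. Therefore $H(z)>0$ for all $z\ge0$ other than 1.

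Since $\beta>1$, we have $\int_1^\infty J=\infty$. Choose $L>2$ such that $\lim_nH_{n,2}(L)>2$. The function $H_{n,2}$ is increasing, and $H_{n,1}\ge-1-o(1)$ uniformly in $z$. Thus $H_n>0$ on $[L,\infty)$ for large $n$.

By Lemma 3, for large $n$ the function $H_n$ is convex on a fixed neighbourhood of 1 and positive on the rest of $[0,L]$. As $H_n(1)=H_n'(1)=0$, we conclude that $H_n\ge0$ on $[0,\infty)$, and Theorem 1 applies.

(b) By (19) there is $z>0$ with $H(z)<0$. Take $\delta=(1-\epsilon)w_t+\epsilon w_{zt}$. From (8), (13) and (14),

$$\pi\{M_n(\delta)-M_n(w_t)\}\le V_n\{2\epsilon H_n(z)+C\epsilon^2\}.$$

For a small fixed $\epsilon$ the expression in braces has a negative limit. Since $\pi M_n(w_t)\sim V_n\{1+1/(2\beta)\}$, the claim follows.

(c) Put $k_j=2^{j^2}$ and $\alpha_j=j!\,k_j^{-4}$, and let

$$f(\theta)=\frac1{2\pi}\Big(1+2\sum_{j\ge2}\sqrt{\alpha_j}\cos(k_j\theta)\Big).$$

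This is a density with $\theta_p(f)<\infty$ for all $p<2$. Let $n=\lfloor j^{-1/16}k_j/\alpha_j\rfloor$, with $j\to\infty$. At $t=j^{1/4}k_j^{-2}$ we have $c_t/n=o(\alpha_j)$ and

$$B(t)\le2(j-1)!\,t^2+\sum_{i\ge j}\alpha_i=\alpha_j(1+o(1)).$$

Hence $\pi M_{\rm WN}(n)\le\alpha_j(1+o(1))$.

Now let $t$ be any minimiser of $M_n(w_t)$. Then $t\to0$, and (13) gives $c_t/n=O(\alpha_j)$, so that $tk_j^2\to\infty$. Thus $B(t)\ge\alpha_j(1-o(1))$, which in turn forces $c_t/n=o(\alpha_j)$. For large $j$,

$$G_t(0)-G_t(t)\le n^{-1}\sum_kg_k-B(t)\le\sqrt2\,c_t/n-B(t)<0,$$

and by Theorem 1, $w_t$ does not minimise $M_n$ over $\mathcal M$. ∎

**Lemma 4.** *Let $\kappa=1/(2t)+1/2$ and $v_k=I_k(\kappa)/I_0(\kappa)$. As $t\to0$, uniformly in $k$,*

$$v_k-g_k=\tfrac t3x_k^2g_k+O\big(t^2\min(1,x_k)\big),\tag{20}$$

$$v_k^2-g_k^2=\tfrac{2t}3x_k^2g_k^2+O\big(t^2/(1+x_k)\big),\tag{21}$$

$$(1-v_k)^2-(1-g_k)^2=-\tfrac{2t}3x_k^2g_k(1-g_k)+O\big(t^2(1-g_k)^2\big).\tag{22}$$

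*Proof.* Put $\sigma^2=2t$. Let $p(y)=\exp\{-\kappa(1-\cos\sigma y)\}$ for $|y|\le\pi/\sigma$, and $p(y)=0$ otherwise. On $|y|\le\pi/\sigma$ we have $p(y)\le e^{-2y^2/\pi^2}$ and $p(y)=e^{-y^2/2+\zeta}$, where

$$\zeta=\sigma^2(y^4-6y^2)/24+O\big(\sigma^4(1+y^6)\big).$$

Using $|e^\zeta-1-\zeta|\le\zeta^2\max(1,e^\zeta)$, we obtain

$$p(y)=e^{-y^2/2}\{1+\sigma^2(y^4-6y^2)/24\}+O(\sigma^4e^{-y^2/6}).$$

This also holds for $|y|>\pi/\sigma$, where $1\le(\sigma y/\pi)^4$. Consequently $\int p=\sqrt{2\pi}\{1-\sigma^2/8+O(\sigma^4)\}$, and

$$\frac{p(y)}{\int p}=\frac{e^{-y^2/2}}{\sqrt{2\pi}}\Big\{1+\frac{\sigma^2}{24}(y^4-6y^2+3)\Big\}+R(y),$$

where $|R(y)|\le C\sigma^4e^{-y^2/6}$ and $\int R=0$. Integrating against $\cos(\sigma ky)$ gives

$$v_k=g_k(1+\sigma^6k^4/24)+\int R(y)\{\cos(\sigma ky)-1\}dy,$$

which proves (20). In particular $|v_k-g_k|\le Ct(1-g_k)$, and (22) follows.

Finally, $m_\kappa''=(\kappa^2\sin^2y-\kappa\cos y)m_\kappa$ has integral zero, so $\|m_\kappa''\|_1\le2\kappa$ and $v_k\le2\kappa/k^2$. Thus $v_k+g_k\le C/(1+x_k)$, and multiplying (20) by $v_k+g_k$ gives (21). ∎

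**Proof of Theorem 4:** With $\kappa=1/(2t)+1/2$, put $\Delta_n(t)=M_n(m_\kappa)-M_n(w_t)$. By (1), (21) and (22), as $t\to0$ and uniformly in $n$,

$$\pi\Delta_n(t)=\frac{2t}3\sum_kr_kx_k^2g_k+O\big(t^2\{c_t/n+B(t)\}\big).\tag{23}$$

The sum is $O(c_t/n+B(t))$, so (17) also holds for $M_n(m_\kappa)$. For $\kappa$ in a bounded set, the integrated squared bias is bounded away from zero. Hence, for large $n$, the infimum $M_{\rm vM}(n)$ is attained at a concentration corresponding to some $t_n'\sim\tau_n$. By the minimising properties of $t_n$ and $t_n'$,

$$\Delta_n(t_n')\le M_{\rm vM}(n)-M_{\rm WN}(n)\le\Delta_n(t_n).$$

Applying (18) and (23) to both bounds, we get

$$\pi\{M_{\rm vM}(n)-M_{\rm WN}(n)\}=\tau_nV_n\{D(\beta)/8+o(1)\}.\tag{24}$$

These arguments hold for real $n$. As an infimum of affine functions of $1/n$, $M_{\rm vM}$ is concave in $1/n$ and hence continuous. It is nonincreasing, and it is strictly decreasing for large $n$ because the optimal concentration is then positive. Both $M_{\rm vM}(n)$ and $M_{\rm WN}(n)$ are asymptotic to the same multiple of $n^{-2\beta/(2\beta+1)}$. So $\nu=n+d_n$ is well defined for large $n$, and $\nu\sim n$.

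Let $W(n)$ be the value of $\sum_k(1-a_k)v_k^2$ at an optimal concentration for sample size $n$. Using the optimal concentration for each of $n$ and $\nu$ at the other sample size gives

$$\Big(\frac1n-\frac1\nu\Big)W(n)\le\pi\{M_{\rm vM}(n)-M_{\rm vM}(\nu)\}\le\Big(\frac1n-\frac1\nu\Big)W(\nu).$$

By (13) and (21), $W(n)\sim W(\nu)\sim nV_n$. The middle term is therefore $d_nV_nn^{-1}(1+o(1))$. Comparison with (24) yields

$$d_n=n\tau_n\{D(\beta)/8+o(1)\},$$

which is the stated expansion, since $h_n^2\sim4\tau_n$.

For $\beta=2$, (16) gives $(4\tau_n)^{5/2}=\sqrt{8/\pi}/(n\theta_2(f))$, and (4) follows. For $\beta=1/2$ we have $b=c\sqrt\pi(2-\sqrt2)$, $n\tau_n=\sqrt{\pi/8}/b$ and $D(1/2)=-\sqrt2/3$, which gives (5). ∎

**Proof of Theorem 5:** It suffices to prove the expansion uniformly over $L^{-1}\le n^{2/5}t\le L$, for each fixed $L$. On this range $c_t/n$ has exact order $t^2$. Let

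$$\epsilon_k=n^{-1}\sum_{i=1}^ne^{\mathrm ikX_i}-\phi_f(k),$$

so that $\mathrm E|\epsilon_k|^2=(1-a_k)/n$. By Parseval's identity, $\pi\{\mathrm{ISE}(m_\kappa)-\mathrm{ISE}(w_t)\}=T_1+T_2-2T_3$, where

$$T_1=\sum_k(v_k^2-g_k^2)|\epsilon_k|^2,\qquad T_2=\sum_ka_k\{(1-v_k)^2-(1-g_k)^2\},$$

$$T_3=\sum_k(v_k-g_k)(1-v_k-g_k)\,\mathrm{Re}\big\{\epsilon_k\overline{\phi_f(k)}\big\}.$$

By (22) and (14), $T_2=o(t^3)$.

The sum $U(t)=\sum_k|\epsilon_k|^2/(1+x_k)$ is monotone in $t$ and has expectation $O(t^2)$. Hence $U(t)=O_P(t^2)$ uniformly. By (20) and the Cauchy-Schwarz inequality,

$$|T_3|\le Ct\Big(\sum_ka_kx_k^3g_k\Big)^{1/2}U(t)^{1/2}+Ct^2\sum_k|\phi_f(k)||\epsilon_k|.$$

The first term is $o_P(t^3)$ by (14). The second is $O_P(t^2n^{-1/2})=o_P(t^3)$, because $\sum_k|\phi_f(k)|<\infty$.

By (21), $T_1=\frac{2t}3A(t)+O_P(t^4)$, where $A(t)=\sum_kx_k^2g_k^2|\epsilon_k|^2$. By (13), $\mathrm EA(t)\sim3c_t/(16n)$. We bound the variance of $A(t)$ by the usual degenerate U-statistic calculation (see Hall, 1984). Write $A(t)=\|n^{-1}\sum_i\xi_i\|^2$, where

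$$\xi_i=\big(x_kg_k\{e^{\mathrm ikX_i}-\phi_f(k)\}\big)_{k\ge1}$$

are independent centred vectors in complex $\ell^2$, regarded as a real Hilbert space. We have $\|\xi_i\|^2\le Ct^{-1/2}$. Moreover, $\langle\xi_1,\xi_2\rangle$ is obtained by centring $\sum_kx_k^2g_k^2\cos k(X_1-X_2)$ in each variable. As $f$ is bounded,

$$\mathrm E\langle\xi_1,\xi_2\rangle^2\le\pi\|f\|_\infty\sum_kx_k^4g_k^4=O(t^{-1/2}).$$

Therefore

$$\mathrm{Var}\,A(t)\le n^{-3}\mathrm E\|\xi_1\|^4+2n^{-2}\mathrm E\langle\xi_1,\xi_2\rangle^2=o(c_t^2/n^2).$$

Thus, at $t=\lambda n^{-2/5}$, $t^{-2}A(t)$ converges in probability to $\frac3{16}\sqrt{\pi/8}\,\lambda^{-5/2}$. Since $t^{-2}A(t)$ is monotone in $t$ and the limit is continuous, the convergence is uniform over $\lambda\in[L^{-1},L]$.

Combining the three terms, we obtain, uniformly on this range,

$$\mathrm{ISE}(m_\kappa)-\mathrm{ISE}(w_t)=\frac{tc_t}{8\pi n}\{1+o_P(1)\}=\frac h{32\sqrt{2\pi}\,n}\{1+o_P(1)\}.\qquad∎$$

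## References

Ameijeiras-Alonso, J. (2024). A reliable data-based smoothing parameter selection method for circular kernel estimation. *Stat. Comput.* 34, 73.

Andrews, D.F., Mallows, C.L. (1974). Scale mixtures of normal distributions. *J. Roy. Statist. Soc. Ser. B* 36, 99–102.

Cline, D.B.H. (1988). Admissible kernel estimators of a multivariate density. *Ann. Statist.* 16, 1421–1427.

Epanechnikov, V.A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* 14, 153–158.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

Hall, P., Watson, G.S., Cabrera, J. (1987). Kernel density estimation with spherical data. *Biometrika* 74, 751–762.

Hartman, P., Watson, G.S. (1974). "Normal" distribution functions on spheres and the modified Bessel functions. *Ann. Probab.* 2, 593–607.

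Hodges, J.L., Lehmann, E.L. (1970). Deficiency. *Ann. Math. Statist.* 41, 783–801.

Kent, J.T. (1978). Limiting behaviour of the von Mises–Fisher distribution. *Math. Proc. Cambridge Philos. Soc.* 84, 531–536.

Lindsay, B.G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.

Oliveira, M., Crujeiras, R.M., Rodríguez-Casal, A. (2012). A plug-in rule for bandwidth selection in circular density estimation. *Comput. Statist. Data Anal.* 56, 3898–3908.

Stephens, M.A. (1963). Random walk on a circle. *Biometrika* 50, 385–390.

Taylor, C.C. (2008). Automatic bandwidth selection for circular density estimation. *Comput. Statist. Data Anal.* 52, 3493–3500.

Tenreiro, C. (2026). On a wrapped kernel class of density estimators for circular data. DMUC Preprint 26-36, University of Coimbra.

Tsuruta, Y. (2026). Wrapped flat-top kernel density estimation with circular data. arXiv:2603.01402.

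van Eeden, C. (1985). Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous. *Ann. Inst. Statist. Math.* 37, 461–472.

Watson, G.S., Leadbetter, M.R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* 34, 480–491.
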